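\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{What Accuracy Costs with Feedback:\\ Dissipation Bounds for Swimmers with Tunable Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can feedback remove the thermodynamic cost of keeping a propelled particle near a target? We consider an overdamped swimmer whose propulsion force and isotropic diffusivity are set by an internal Markovian controller that senses position, and we count the entropy produced by swimmer and controller together. The answer depends on the dimension $d$. For $d\geq2$, every factor $e$ that the swimmer gains on its distance to the target costs on average at least $k_d$ in units of $k_\mathrm{B}$, however slowly it moves. With unrestricted diffusivities and switching rates, this constant is sharp. It is given by a Schr\"odinger operator, and $13.65<k_3<14.53$. With the same freedom, steadily holding a mean squared deviation $V$ in a uniform flow of speed $u$ has the minimal dissipation rate $c_du/\sqrt V$, where $c_d>0$ for $d\geq2$. In one dimension the trade-off disappears: three internal states reach any accuracy at arbitrarily small cost. For any limited range of diffusivities, we determine the steady Pareto front in a uniform flow up to factors that depend only on $d$.
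\end{abstract}

\maketitle

\noindent\textit{Introduction -} A trout holding its place in a stream watches the river bed and corrects its errors as they arise. A microscopic swimmer can use the same strategy, but at its scale sensing costs energy comparable to swimming. In this letter, we ask whether accuracy still has a price when a swimmer may use feedback on both its propulsion and its mobility, and pays for its controller. We find that it does in two or more dimensions, and that it does not on a line.

The question comes from Welker and Pietzonka~\cite{welker}, who looked for a counterpart, for accuracy, of the thermodynamic uncertainty relation for precision~\cite{barato}. They optimised the force and diffusivity of a swimmer without feedback in one dimension. At high accuracy, a mean squared deviation $V$ over a time $\tau$ in a flow $u$ then needs work of order $(u\tau)^2/V$. They identified diffusivity as a powerful control, and left open consistent feedback, higher dimensions, non-uniform flows, and limited control ranges.

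Known bounds do not decide whether such a trade-off survives. The second law allows feedback to be reversible~\cite{parrondo}, although restrictions on the available protocols can force dissipation~\cite{kolchinsky}. Transport at diffusivity $D$ has a cost proportional to $1/D$~\cite{aurell}. Confinement needs information at a rate proportional to $D$ times a Fisher information, whose optimisation leads to a Schr\"odinger equation~\cite{leighton}. For a single value of $D$, two such costs add up to a positive minimum. This is the mechanism of Machta's bound for driven control parameters~\cite{machta}, the closest precedent for our results. Dissipation--accuracy trade-offs have also been derived for specific self-steering particles of fixed diffusivity~\cite{cocconi1,cocconi2}. However, a swimmer that switches its friction by feedback, as in Ref.~\cite{huang}, can use a large $D$ for transport and a small $D$ for confinement. It might thereby avoid both costs.

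We show that this loophole is real in one dimension and closed in higher dimensions for isotropic swimmers. The obstruction is geometric: each internal state exerts one force vector, whereas the direction of the target depends on position. This gives a sharp cost for approaching a point, which depends on neither time, diffusivity, nor the size of the controller. The same argument bounds the cost of localisation in a flow.

\bigskip
\noindent\textit{Model -} The swimmer has a position $x\in\R^d$ and an internal state $m$, which may include sensors and memory. The target is the origin, and $r=|x|$. State $m$ sets a force $f_m(t)\in\R^d$ and a scalar diffusivity $D_m(t)\geq0$, which equals the mobility in units $k_\mathrm{B}=k_\mathrm{B}T=1$. As in Ref.~\cite{welker}, $D_m=0$ describes passive drift. In a flow $U(x,t)$ of at most linear growth in $x$,
\begin{align}
\dot x=U(x,t)+D_mf_m+\sqrt{2D_m}\,\xi(t),
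\end{align}
with unit Gaussian white noise $\xi$. Feedback enters through the rates $w_{mn}(x,t)$ of jumps $m\to n$, which may depend arbitrarily on position. The force and diffusivity depend on position only through $m$. As in Refs.~\cite{cocconi1,cocconi2}, sensing exerts no force of its own. The states may form a continuum, in which case sums denote integrals.

With $q_m=D_mp_m$ and $K_{mn}=w_{mn}p_m$, the joint probability density $p_m(x,t)$ obeys
\begin{align}\label{eq:FP}
\partial_tp_m+\nabla\cdot(Up_m+j_m)&=\sum_n(K_{nm}-K_{mn}),\\
j_m&=f_mq_m-\nabla q_m.\nonumber
\end{align}
We write $p=\sum_mp_m$. The total entropy production rate, with currents measured relative to the flow, is~\cite{speck,horowitz}
\begin{align}\label{eq:sigma}
\sigma={}&\sum_mC(q_m,f_m)\nonumber\\
&+\frac12\sum_{m,n}\int\dd x\,(K_{mn}-K_{nm})\ln\frac{K_{mn}}{K_{nm}}.
\end{align}
Here a pair $(q,f)$ with $q=\psi^2$ has current $j=fq-\nabla q$ and cost
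\begin{align}\label{eq:C}
C(q,f)=\int\frac{|j|^2}{q}=\int\big(|f|^2\psi^2+4|\nabla\psi|^2\big),
\end{align}
which is infinite unless $\sqrt q$ lies in the Sobolev space $H^1$. The terms $|f_m|^2\int q_m$ add up to the propulsion power of Ref.~\cite{welker}. In a steady state in a uniform flow, the rest of $\sigma$ is the heat released by the controller. Total cost and inaccuracy are
\begin{align}
\Sigma=\int_0^\tau\dd t\,\sigma,\qquad V=\frac1\tau\int_0^\tau\dd t\,\av{r^2}_t .
\end{align}

By a \emph{swimmer} we mean any choice of states, controls and rates, together with a weak solution of Eq.~\eqref{eq:FP} by probability densities that is weakly continuous in time. We require $V$, the mean number of jumps, and the time integral of the mean diffusivity to be finite. A swimmer is \emph{steady} if its controls, rates and densities are independent of time. Unless stated otherwise, infima place no common bound on diffusivities or rates.

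\bigskip
\noindent\textit{Approaching a Target -} For $d\geq2$, let $k_d$ be the largest $k$ for which the operator
\begin{align}\label{eq:H}
-4\nabla^2+1+k\,\frac{x_1+d-2}{r^2}
\end{align}
is non-negative on $C_c^\infty(\R^d\setminus\{0\})$. We also set
\begin{align}
\kappa_d=4(d-1)+4\sqrt{(d-1)(d-2)} .
\end{align}

\begin{theorem}\label{th:log}
Let $d\geq2$.

(a) Every swimmer with finite $\av{|\ln r|}_0$, $\av{|\ln r|}_\tau$ and $\int_0^\tau\dd t\,\av{|U|/r}_t$ obeys
\begin{align}\label{eq:log}
\frac{\Sigma}{k_d}\geq\av{\ln r}_0-\av{\ln r}_\tau+\int_0^\tau\dd t\,\Big\langle\frac{U\cdot x}{r^2}\Big\rangle_t .
\end{align}

(b) Let $U=0$ and fix $\tau$. Among swimmers whose position starts from a standard Gaussian and ends with $\av{r^2}_\tau\leq\delta^2$,
\begin{align}
\inf\Sigma=(k_d+o(1))\ln(1/\delta)\quad\text{as }\delta\to0 .
\end{align}

(c) Let $U=\lambda x$ with $\lambda>0$. Among steady swimmers with any given $V>0$, $\inf\sigma=k_d\lambda$.

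(d) We have $k_d\geq\kappa_d$ and $8+4\sqrt2\leq k_3\leq276/19$. Moreover $k_2=2/\sqrt{|E_0|}$, where $E_0$ is the ground-state energy of $-\nabla^2+x_1/r^2$ in the plane.
\end{theorem}

The right-hand side of Eq.~\eqref{eq:log} is the mean number of factors $e$ that the swimmer gains on its distance by its own motion. Each costs $k_d$, and parts (b) and (c) show that no larger constant is possible. Approaching a target therefore has no reversible limit. In three dimensions, each further tenfold gain in distance asymptotically costs between $31.4\,k_\mathrm{B}$ and $33.5\,k_\mathrm{B}$. The planar operator is known from bound states at edge dislocations. Its numerical value $E_0\approx-0.138$~\cite{dasbiswas,amore} gives $k_2\approx5.4$.

The following estimate shows where the dimension enters.

\begin{lemma}\label{lem:geo}
Let $d\geq2$, $q=\psi^2$ with $\psi\in C_c^\infty(\R^d\setminus\{0\})$, and $f\in\R^d$. Let $\theta(r)\in[0,1]$ be Lipschitz and non-decreasing. Then
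\begin{align}\label{eq:geo}
C(q,f)\geq\kappa_dG_\theta,\qquad G_\theta=-\int\theta\,\frac{j\cdot x}{r^2}.
\end{align}
\end{lemma}

\noindent\textit{Proof.} We may assume $G_\theta>0$. Put $Y=f\psi-2\nabla\psi$, so that $C=\int|Y|^2$ and $j=\psi Y$. Let the subscripts $r$ and $\perp$ denote radial and tangential components. Since $|a-b|^2\geq-4a\cdot b$,
\begin{align*}
|Y_\perp|^2\geq\theta|Y_\perp|^2\geq-4\theta f_\perp\cdot\nabla q .
\end{align*}
Because $f$ is constant, $\nabla\cdot(\theta f_\perp)=-(d-1)\theta f_r/r$. We integrate by parts, insert $qf_r=j_r+\partial_rq$, and integrate by parts again:
\begin{align*}
\int|Y_\perp|^2\geq4(d-1)\Big[G_\theta+\int q\,\nabla\cdot\frac{\theta x}{r^2}\Big].
\end{align*}
The last divergence is $\theta'/r+(d-2)\theta/r^2\geq(d-2)\theta^2/r^2$. With $Z=\int\theta^2q/r^2$, the Cauchy--Schwarz inequality gives $\int Y_r^2\geq G_\theta^2/Z$. Hence
\begin{align*}
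C\geq4(d-1)G_\theta+4(d-1)(d-2)Z+G_\theta^2/Z ,
\end{align*}
which is at least $\kappa_dG_\theta$. \hfill$\square$

\smallskip
A state that drives probability inwards must thus also drive it sideways. The sideways currents of different states can cancel, but their costs add up. The optimal swimmers take one nearly optimal pair $(q,f)$ and repeat it in all orientations and over many length scales, alternating with passive drift. Appendix~\ref{app:log} proves the lower bounds and part (d), and Appendices~\ref{app:rates} and~\ref{app:opt} construct these swimmers.

\bigskip
\noindent\textit{Localisation in a Flow -} We now turn to the task of Ref.~\cite{welker}. A flow with velocity $-ue_1$ at the target carries a localised swimmer away from any point slightly upstream. The swimmer must keep approaching that point, and Lemma~\ref{lem:geo} charges it for doing so.

\begin{theorem}\label{th:flow}
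Let $d\geq2$, $u>0$, and $|U(x,t)+ue_1|\leq\Lambda r$. Every swimmer, from any initial density, obeys
\begin{align}\label{eq:flow}
\Sigma\geq\kappa_d\Big[\frac{3\sqrt3}{16}\frac{u\tau}{\sqrt V}-\frac34\Lambda\tau-\frac{27}{8}\Big].
\end{align}
In the uniform flow $U=-ue_1$, steady swimmers with inaccuracy at most $V$ have the Pareto front
\begin{align}\label{eq:front}
\inf\sigma=c_d\frac{u}{\sqrt V},\qquad\frac{3\sqrt3}{16}\kappa_d\leq c_d\leq4d ,
\end{align}
where $c_d$ depends only on $d$.
\end{theorem}

The proof is in Appendices~\ref{app:flow} and~\ref{app:rates}. Feedback reduces the cost from order $(u\tau)^2/V$ to its square root, and no further. As an example, take the values $u=10\,\mu\mathrm{m/s}$ and $V=1\,\mu\mathrm{m}^2$ of Ref.~\cite{welker}. In three dimensions, every steady swimmer dissipates at least $44\,k_\mathrm{B}T$ per second, and any budget above $120\,k_\mathrm{B}T$ per second suffices.

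Our lower bounds use only the first term of Eq.~\eqref{eq:sigma} and conservation of probability. They therefore also apply to diffusing internal variables, such as the heading and sensor angles of Refs.~\cite{cocconi1,cocconi2}.

They also tolerate non-spherical shapes in three dimensions. Suppose that each non-zero $D_m$ is a symmetric positive-definite tensor whose eigenvalues differ by a factor of at most $\beta$. For $d\geq3$, Eqs.~\eqref{eq:log} and~\eqref{eq:flow} then hold with $(d-2)/\sqrt\beta$ in place of $k_d$ and $\kappa_d$. The plane is the borderline case: for any $\beta>1$, the infimum in Theorem~\ref{th:log}(c) drops to zero. Both statements are proved in Appendix~\ref{app:aniso}.

\bigskip
\noindent\textit{One Dimension and Limited Control -} On a line there are no sideways currents. The consequence is best seen by restricting the diffusivity to a finite range, as any experiment would.

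\begin{theorem}\label{th:range}
Let $U=-ue_1$ with $u>0$, and let $0\leq D_{\min}\leq D_{\max}<\infty$ with $D_{\max}>0$. Among steady swimmers with inaccuracy at most $V$ and all $D_m\in[D_{\min},D_{\max}]$,
\begin{align}\label{eq:range}
\inf\sigma\asymp\frac{u^2}{D_{\max}}+\frac{D_{\min}}{V}+\frac{u}{\sqrt V}\Big(\frac{u\sqrt V}{D_{\max}}\Big)^{\alpha},
\end{align}
with $\alpha=1/7$ for $d=1$ and $\alpha=0$ for $d\geq2$. Here $\asymp$ means equality up to positive factors depending only on $d$. For $d=1$ and unrestricted diffusivities, $\inf\sigma=0$ for every $V>0$, even with only three internal states.
\end{theorem}

The first two terms are the costs of transport and confinement discussed in the introduction. Both vanish as the range widens. The third survives only for $d\geq2$, although on a line it decays slowly.

The three-state swimmer of Appendix~\ref{app:range} works as follows. It spends almost all its time drifting near the target. On rare occasions it becomes highly mobile, and these excursions form a wide, dilute cloud. It joins the cloud slightly more often downstream and leaves it slightly more often upstream. A small relative gradient in the cloud then carries the return current almost reversibly. The cloud itself must be confined by propulsion. At fixed central density, this costs of order $L^{d-2}$ for a cloud of width $L$, which tends to zero for large $L$ only on a line.

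\bigskip
\noindent\textit{Conclusion -} For isotropic swimmers in two or more dimensions, accuracy has a thermodynamic price that feedback on force and diffusivity cannot remove. For approaching a point, we have found its sharp constant. In one dimension, the price of localisation in a uniform flow vanishes once feedback and an unrestricted diffusivity are combined.

We have not determined $c_d$ exactly, nor the cost of localisation in a uniform flow for anisotropic swimmers in the plane. Our constructions approach the infima through arbitrarily fast switching, and they charge changes of shape only through Eq.~\eqref{eq:sigma}. Limited rates or extra mechanical costs would leave the lower bounds intact. How far they raise the optimum remains to be found.

\appendix

\section{Lower bound for approaching a target}\label{app:log}

\textit{Balance inequality.} We may assume $\Sigma<\infty$. By Cauchy--Schwarz and the finite mean diffusivity, $\sum_m|j_m|$ is integrable over space and time. So is $|U|p$, since $V<\infty$. After a cutoff, the sum of Eq.~\eqref{eq:FP} over $m$ can therefore be tested against any $C^1$ function $\Theta(x)$ with bounded gradient. This shows that $\av\Theta_t$ is absolutely continuous, with derivative $\av{U\cdot\nabla\Theta}+\sum_m\int j_m\cdot\nabla\Theta$. Suppose that
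\begin{align}\label{eq:cert}
C(q,f)\geq-k\int j\cdot\nabla\Theta\quad\text{for all pairs }(q,f).
\end{align}
The second term of Eq.~\eqref{eq:sigma} is non-negative, so for almost every $t$
\begin{align}\label{eq:bal}
\frac\sigma k\geq\av{U\cdot\nabla\Theta}-\frac{\dd}{\dd t}\av\Theta .
\end{align}

\textit{Smoothed logarithm.} We use three standard facts. For $d\geq2$, the space $C_c^\infty(\R^d\setminus\{0\})$ is dense in $H^1$, and $(d-1)\int\psi^2/r\leq2\|\psi\|_2\|\nabla\psi\|_2$. For $d\geq3$, Hardy's inequality states that $(d-2)^2\int\psi^2/r^2\leq4\|\nabla\psi\|_2^2$. Hence the quadratic form of the operator~\eqref{eq:H} is continuous on $H^1$, and it is non-negative there for $k=k_d$. A rotation and a dilation by $|f|$ give
\begin{align}\label{eq:form}
C(q,f)\geq-k_d\int q\,\frac{f\cdot x+d-2}{r^2}
\end{align}
for all pairs, the case $f=0$ being trivial. For $\psi\in C_c^\infty(\R^d\setminus\{0\})$, the right-hand side equals $k_dG$, where
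\begin{align*}
G=-\int j\cdot x/r^2 .
\end{align*}
By its definition, $k_d$ is the infimum of $C/G$ over such pairs with $G>0$.

Let $\eta$ be a smooth radial probability density on the unit ball. Set $\eta_\epsilon=\epsilon^{-d}\eta(\cdot/\epsilon)$ and $\Theta_\epsilon=\eta_\epsilon*\ln r$. Then $\nabla\Theta_\epsilon=\eta_\epsilon*(x/r^2)$. The Laplacian $\nabla^2\Theta_\epsilon$ equals $(d-2)\eta_\epsilon*r^{-2}$ for $d\geq3$ and $2\pi\eta_\epsilon\geq0$ for $d=2$. Since $C$ is translation invariant, averaging Eq.~\eqref{eq:form} over translations gives
\begin{align*}
\frac{C}{k_d}\geq-\int q\,(f\cdot\nabla\Theta_\epsilon+\nabla^2\Theta_\epsilon)=-\int j\cdot\nabla\Theta_\epsilon .
\end{align*}
Thus Eq.~\eqref{eq:bal} holds for $\Theta_\epsilon$ with $k=k_d$.

As $\epsilon\to0$, $\Theta_\epsilon$ decreases to $\ln r$, because $\ln r$ is subharmonic. By scaling, $r|\nabla\Theta_\epsilon|$ is bounded uniformly in $\epsilon$, and $\nabla\Theta_\epsilon\to x/r^2$ for $x\neq0$. Integrating Eq.~\eqref{eq:bal} over time and using monotone and dominated convergence proves (a).

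For a steady swimmer the time derivative in Eq.~\eqref{eq:bal} vanishes, and the same limit gives $\sigma\geq k_d\lambda$ in (c). In (b), we use $\ln r\leq\Theta_\delta\leq\ln(r+\delta)$ and Jensen's inequality to get $\Sigma\geq k_d[\av{\ln r}_0-\ln(2\delta)]$.

\textit{The constant.} Lemma~\ref{lem:geo} with $\theta=1$ gives $k_d\geq\kappa_d$. For $d=3$, take $f=-e_1$ and the probability density $q\propto r^4e^{-r}(1+x_1/r)^{10}$. It has
\begin{align*}
\int\frac{q\,x_1}{r^2}=\frac5{36},\quad\int\frac{q}{r^2}=\frac1{30},\quad\int\frac{|\nabla q|^2}{q}=\frac8{15}.
\end{align*}
Equation~\eqref{eq:form} becomes $23/15\geq19k_3/180$, so $k_3\leq276/19$. For $d=2$, a dilation shows that the spectrum of the operator~\eqref{eq:H} starts at $1+k^2E_0/4$. This proves (d).

\section{Lower bound for localisation}\label{app:flow}

Set $L=\sqrt{3V}$, $R=4\sqrt V/3$ and $\rho=|x-Le_1|$. Define
\begin{align*}
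\Theta=\begin{cases}\rho^2/(2R^2),&\rho\leq R,\\ 1/2+\ln(\rho/R),&\rho\geq R.\end{cases}
\end{align*}
Apply Lemma~\ref{lem:geo} about the point $Le_1$ with $\theta=\min(\rho^2/R^2,1)$. As $|\nabla\Theta|\leq1/R$, the lemma extends by density to all $\psi\in H^1$. This is Eq.~\eqref{eq:cert} with $k=\kappa_d$.

We claim that
\begin{align}\label{eq:parab}
-\partial_1\Theta\geq\frac{27}{32L}\Big(1-\frac{r^2}{L^2}\Big).
\end{align}
Take $L=1$, so that $R^2=16/27$, and put $h=1-x_1\leq\rho$. The claim reads $h/\max(\rho,R)^2\geq\frac{27}{32}(2h-\rho^2)$, which is immediate for $\rho\leq R$. For $\rho\geq R$, the difference of the two sides is non-increasing in $h$. At $h=\rho$ it equals $(3\rho-4)^2(3\rho+2)/(32\rho)\geq0$, which proves the claim.

Let $y=\av{r^2}_t/L^2$. Equation~\eqref{eq:parab} and $0\leq\Theta\leq\rho^2/(2R^2)$ give
\begin{align*}
\av{U\cdot\nabla\Theta}&\geq\frac{27u}{32L}(1-y)-\frac{\Lambda\av r}{R},\\
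0\leq\av\Theta&\leq\frac{27}{16}(1+y).
\end{align*}
Multiply Eq.~\eqref{eq:bal} by $\chi(t)=1-e^{-u(\tau-t)/(2L)}\in[0,1]$ and integrate by parts in time. The boundary term $\chi(0)\av\Theta_0$ is non-negative, and $\dot\chi=-u(1-\chi)/(2L)$. Therefore
\begin{align*}
\frac{\Sigma}{\kappa_d}\geq\frac{27u}{32L}\int_0^\tau\dd t\,[1-y-2(1-\chi)]-\frac{\Lambda\tau\sqrt V}{R}.
\end{align*}
Inserting $\int y\,\dd t=\tau/3$ and $\int(1-\chi)\,\dd t\leq2L/u$ proves Eq.~\eqref{eq:flow}.

In a uniform flow, rescaling space and time maps steady swimmers to steady swimmers and preserves $\sigma\sqrt V/u$. The front therefore has the form~\eqref{eq:front}. Letting $\tau\to\infty$ in Eq.~\eqref{eq:flow} gives the lower bound on $c_d$.

\section{Constructing the controller}\label{app:rates}

A fast controller can operate close to conditional equilibrium, as in the fast-sensing limit of Ref.~\cite{cocconi2}. We use an exact version of this idea, in which the densities are chosen first and the rates afterwards.

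\begin{lemma}\label{lem:rates}
Choose controls and positive densities $p_m$, and let $S_m=\partial_tp_m+\nabla\cdot(Up_m+j_m)$. Suppose that $\sum_mS_m=0$ and that $\sum_m|S_m|$ is integrable over space and time. Then there are rates for which Eq.~\eqref{eq:FP} holds, the mean number of jumps is finite, and the second term of Eq.~\eqref{eq:sigma} has an arbitrarily small time integral. Time-independent data give time-independent rates.
\end{lemma}

\noindent\textit{Proof.} Let $S_m^\pm$ be the positive and negative parts of $S_m$, and $S=\sum_mS_m^+=\sum_mS_m^-$. For $\Gamma>0$, set $w_{mn}=K_{mn}/p_m$ with
\begin{align*}
K_{mn}=\big(S_m^-S_n^++\Gamma|S_m||S_n|\big)/S ,
\end{align*}
and $K_{mn}=0$ where $S=0$. Then $\sum_n(K_{nm}-K_{mn})=S_m$ and $\sum_{m,n}K_{mn}=(1+4\Gamma)S$. Only pairs of states with opposite signs of $S_m$ carry a net flux, and their two fluxes have the ratio $1+1/\Gamma$. The second term of Eq.~\eqref{eq:sigma} is thus $\ln(1+1/\Gamma)\int\dd x\,S$, and we take $\Gamma$ large. \hfill$\square$

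\smallskip
All densities below are smooth in $x$ and decay at least exponentially together with their derivatives, so the integrability condition holds. It remains to check the continuity equation for $p$ and to compute $\sum_mC(q_m,f_m)$.

\textit{Gaussian family.} Let $\gamma$ be the standard Gaussian density. For states $z\in\R^d$ and parameters $v\in\R^d$, $b\in\R$, set
\begin{align}\label{eq:gauss}
q_z(x)=\pi^{-d}e^{-|z|^2-|x-z|^2},\qquad f_z=v-bz .
\end{align}
Integration over $z$ gives
\begin{align*}
\sum_zq_z=\gamma,\qquad\sum_zj_z&=[v+(1-b/2)x]\gamma,\\
\sum_zC(q_z,f_z)&=|v|^2+b^2d/2+2d .
\end{align*}

For a uniform flow, give all states the same diffusivity $D$. With $\ell^2=V/d$, use the densities $p_z=\ell^{-d}q_z(x/\ell)$ and forces $f_z/\ell$, where $b=2$ and $v=u\ell e_1/D$. The total current is $ue_1p$, which cancels the flow. By Lemma~\ref{lem:rates}, steady swimmers with inaccuracy $V$ come arbitrarily close to
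\begin{align}\label{eq:fixed}
\sigma=\frac{u^2}{D}+\frac{4d^2D}{V}.
\end{align}
The choice $D=u\sqrt V/(2d)$ gives $c_d\leq4d$ and completes the proof of Theorem~\ref{th:flow}.

\section{Constructing the optimal protocols}\label{app:opt}

\textit{Radial flow.} Fix $\epsilon>0$. Choose $\psi\in C_c^\infty(\R^d\setminus\{0\})$ and $f$ with $G>0$ and $C/G<k_d+\epsilon$. Since $C$ is subadditive and $G$ is linear in $q$, both inequalities persist for the positive function $q=\psi^2+\epsilon'e^{-r^2}$ with small $\epsilon'>0$. From now on, $C$ and $G$ refer to this $q$.

For an orthogonal matrix $O$ and $s\in\R$, define
\begin{align}\label{eq:dil}
q_{O,s}(x)=e^{(2-d)s}q(e^{-s}O^{-1}x),\quad f_{O,s}=e^{-s}Of .
\end{align}
This pair has current $e^{(1-d)s}Oj(e^{-s}O^{-1}x)$ and the same cost $C$. We use these pairs as states, with the Haar probability measure for $O$ and Lebesgue measure for $s\in[0,N]$.

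At $s=0$, the current averaged over $O$ has the form $-xB(r)$. The function $B$ is smooth on $\R^d$, equals $-2\epsilon'e^{-r^2}$ for large $r$, and has $\int B\,\dd x=G$. The total current is $-xB_N$, where
\begin{align*}
B_N=\int_0^N\dd s\,e^{-ds}B(e^{-s}r)=\frac1{r^d}\int_{re^{-N}}^r\dd\rho\,\rho^{d-1}B(\rho).
\end{align*}
We would like to use $B_N$ as the density of the swimmer, but it may be negative at the smallest and largest scales. Write $\gamma_s(x)=e^{-ds}\gamma(e^{-s}x)$. We claim that
\begin{align}\label{eq:BN}
B_N\geq-A(\gamma_0+\gamma_N)
\end{align}
with $A>0$ independent of $N$. Since $G>0$, there is an $r_0\geq1$ such that the integral of $\rho^{d-1}B$ over any interval containing $[1/r_0,r_0]$ is non-negative. Thus $B_N\geq0$ for $r_0\leq r\leq e^N/r_0$. For $r\leq r_0$, we have $|B_N|\leq\sup|B|/d\leq A\gamma_0$. For $r\geq e^N/r_0$,
\begin{align*}
|B_N|\leq r_0^de^{-dN}\int_{re^{-N}}^\infty\dd\rho\,\rho^{d-1}|B|\leq A\gamma_N .
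\end{align*}
This proves Eq.~\eqref{eq:BN}.

The family~\eqref{eq:gauss} with $v=0$ and $b=4$ has current $-x\gamma$ and cost $10d$. Add two copies of it, multiplied by $2A$ and dilated as in Eq.~\eqref{eq:dil} with $s=0$ and $s=N$. The total current becomes $-xP$, with
\begin{align*}
P=B_N+2A(\gamma_0+\gamma_N)\geq A\gamma_N,\quad\int P=NG+4A .
\end{align*}
Set $p=P/\int P$ and multiply all $q_m$ by $\lambda/\int P$. The total current is now $-\lambda xp$, which cancels the flow.

For fixed $N$, the ratio $\sum_mq_m/\gamma_N$ is bounded. We can therefore give these states a common diffusivity $D$ so large that the densities $p_m=q_m/D$ sum to at most $p/2$. One further state with zero diffusivity holds the remainder of $p$. Lemma~\ref{lem:rates} now gives steady swimmers whose cost approaches
\begin{align*}
\lambda\,\frac{NC+40dA}{NG+4A}.
\end{align*}
For large $N$ this is below $(k_d+\epsilon)\lambda$. Rescaling space adjusts $V$ without changing $\lambda$ or $\sigma$. This proves Theorem~\ref{th:log}(c).

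\textit{Fluid at rest.} Fix such an $N$, and rescale the construction so that $\gamma_N$ becomes $\gamma$. Call the resulting density $p_*$, and let $\ell^2=\int r^2p_*$. It is smooth, radial and independent of $\lambda$. The ratio $p_*/\gamma$ lies between two positive constants and has polynomially bounded derivatives.

For $0\leq t\leq\tau/2$, let $p=\gamma+(2t/\tau)(p_*-\gamma)$. The required radial current is
\begin{align*}
j_*=\frac{2x}{\tau r^d}\int_r^\infty\dd\rho\,\rho^{d-1}(p_*-\gamma)(\rho).
\end{align*}
It is smooth at the origin because $p_*$ and $\gamma$ have equal mass. The field $j_*/\gamma$ is bounded, with polynomially bounded derivatives. Choose $A'$ such that $g=j_*/(A'\gamma)$ obeys $|g|\leq1/2$. Take the family~\eqref{eq:gauss} with $v=0$ and $b=2$, whose total current is zero, and replace each state by the $2d$ pairs
\begin{align*}
\big(\tfrac12A'(1\pm g_i)q_z,\ f_z\pm e_i\big),\qquad i=1,\dots,d .
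\end{align*}
Their total current is $A'\gamma g=j_*$. Their total cost is finite and independent of $\delta$.

For $\tau/2\leq t\leq\tau$ and $\delta<\ell$, put $\lambda=(2/\tau)\ln(\ell/\delta)$ and $s=-\lambda(t-\tau/2)$. Let $p=e^{-ds}p_*(e^{-s}x)$. Use the pairs constructed for the radial flow, dilated by $s$ as in Eq.~\eqref{eq:dil}, with diffusivity $e^{2s}D$. Their current $-\lambda xp$ solves the continuity equation with $U=0$. The final mean squared distance is $\delta^2$, and the cost is below $(k_d+\epsilon)\ln(\ell/\delta)$.

To join the two stages, keep the states of both occupied throughout, with zero diffusivity while they are not in use. Their densities are constant in the first stage and are dilated with $p$ in the second. For large enough diffusivities, they initially sum to at most $\frac12\min(p_*,\gamma)$, and the drifting state holds the remainder. Lemma~\ref{lem:rates} gives $\Sigma\leq(k_d+\epsilon)\ln(1/\delta)+O(1)$ as $\delta\to0$. Since $\epsilon$ is arbitrary, Theorem~\ref{th:log}(b) follows.

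\section{Limited range of diffusivities}\label{app:range}

\textit{Lower bounds.} It suffices to bound $\sigma$ below by a multiple of each term in Eq.~\eqref{eq:range}. Stationarity of $\av{x_1}$ gives $\sum_m\int j_m\cdot e_1=u$, so $u^2\leq\sigma D_{\max}$ by Cauchy--Schwarz. If $D_{\min}>0$, then
\begin{align*}
d^2=\Big(\sum_m\int x\cdot\nabla p_m\Big)^2\leq V\sum_m\int\frac{|\nabla p_m|^2}{p_m}\leq\frac{V\sigma}{D_{\min}}.
\end{align*}
For $d\geq2$, the third term follows from Theorem~\ref{th:flow}.

For $d=1$, let $q=\sum_mq_m$ and $Q=\sup q$. The total flux $\sum_mj_m-up$ is constant and integrable, hence zero. Cauchy--Schwarz over $m$, applied to each form in Eq.~\eqref{eq:C}, gives
\begin{align*}
\sigma\geq\frac{u^2}{Q}\int p^2,\qquad\sigma\geq J=\int\frac{q'^2}{q}.
\end{align*}
At least $3/4$ of the probability lies in $|x|\leq2\sqrt V$, so $\int p^2\geq9/(64\sqrt V)$. Put $M_0=\int q$ and $M_2=\int x^2q\leq D_{\max}V$. Then
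\begin{align*}
2Q\leq\int|q'|\leq\sqrt{M_0J},\quad M_0=-\int xq'\leq\sqrt{M_2J}.
\end{align*}
Thus $16Q^4\leq D_{\max}V\sigma^3$. Eliminating $Q$ yields
\begin{align*}
\sigma^7\geq16\Big(\frac9{64}\Big)^4\frac{u^8}{D_{\max}V^3},
\end{align*}
which is the third term with $\alpha=1/7$.

\textit{Upper bounds.} In Eq.~\eqref{eq:fixed}, choose the point $D$ of $[D_{\min},D_{\max}]$ nearest to $u\sqrt V$. This gives
\begin{align*}
\inf\sigma=O\big(u^2/D_{\max}+D_{\min}/V+u/\sqrt V\big),
\end{align*}
which settles $d\geq2$. For $d=1$, use units with $u=1$ and $V=9$. The same bound suffices if $D_{\min}\geq1$ or if $D_{\max}$ is below a fixed constant. It remains to treat $D_{\min}\leq1$ and $D_{\max}=Q^7$ with a large number $Q$.

We construct unnormalised densities for three states. State $0$ has diffusivity $D_{\min}$, no force, and density $p_0=\frac12\sech^2x$. The states $\pm$ have diffusivity $D_{\max}$ and forces $\pm f$, where $f=4/L$ and $L=Q^2$. Define
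\begin{align*}
g&=Q-\tfrac12\tanh x-D_{\min}p_0,\qquad q=g\sech(x/L),\\
h&=\frac1{D_{\max}}-\frac{\tanh(x/L)}{L}-\big[\cosh(x/L)-1\big]\frac{g'}{g},\\
q_\pm&=\tfrac12q\,(1\pm h/f),\qquad p_\pm=q_\pm/D_{\max}.
\end{align*}
Then $j_++j_-=hq-q'=q/D_{\max}-g'$. Since $-g'=p_0+D_{\min}p_0'$, we obtain
\begin{align*}
j_0+j_++j_-=p_0+p_++p_- ,
\end{align*}
which is the condition for stationarity.

We have $|g-Q|\leq1$, and the derivatives of $g$ are $O(e^{-2|x|})$. The function $\cosh(x/L)-1$ and its first two derivatives are at most $L^{-2}\cosh x$ in modulus. For large $Q$, it follows that $|h|\leq2/L$ and $|h'|\leq2/L^2$, and that $h''$ is bounded. Hence $q_\pm>0$ and $|q_\pm'/q_\pm|\leq2/L+|g'|/g$. The two mobile states cost at most
\begin{align*}
\frac{24}{L^2}\int q+2\int\frac{g'^2}{g}=O\Big(\frac QL+\frac1Q\Big)=O(D_{\max}^{-1/7}).
\end{align*}
State $0$ costs $4D_{\min}/3$. The second moment is at most
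\begin{align*}
\frac{\pi^2}{12}+\frac{\pi^3}{4}\frac{(Q+1)L^3}{Q^7}<9
\end{align*}
for large $Q$. The total mass exceeds one, so normalising lowers both the cost and the second moment. Lemma~\ref{lem:rates} now proves the upper bound in Eq.~\eqref{eq:range}. Taking $D_{\min}=0$ and $Q\to\infty$ proves the last statement of Theorem~\ref{th:range}.

\section{Anisotropic mobility}\label{app:aniso}

Consider a state with density $\psi^2$, force $f$ and tensor $D$ with extreme eigenvalues $D_-\leq D_+\leq\beta D_-$. With $Y=f\psi-2\nabla\psi$, its current is $j=\psi DY$. Its cost in Eq.~\eqref{eq:sigma} is $C=\int Y\cdot DY\geq4D_-\int|\nabla\psi|^2$.

Let $d\geq3$, and let $W$ be a vector field with $|W(x)|\leq1/|x-a|$ for some point $a$. The Cauchy--Schwarz and Hardy inequalities give
\begin{align*}
\Big|\int j\cdot W\Big|^2\leq CD_+\int\frac{\psi^2}{|x-a|^2}\leq\frac{\beta C^2}{(d-2)^2}.
\end{align*}
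The gradients used in Appendices~\ref{app:log} and~\ref{app:flow} are fields of this kind, or averages of them. They therefore satisfy Eq.~\eqref{eq:cert} with $k=(d-2)/\sqrt\beta$, and the rest of both proofs is unchanged.

Now let $d=2$ and $\beta>1$. Take $D=\mathrm{diag}(1,\beta)$, $f=0$ and, in polar coordinates,
\begin{align*}
\psi=\zeta(\epsilon\ln r)\sqrt{1-\epsilon\cos2\vartheta},
\end{align*}
with a non-zero $\zeta\in C_c^\infty(\R)$ and small $\epsilon>0$. Both derivatives of $\psi$ in the variables $(\ln r,\vartheta)$ are $O(\epsilon)$, on a region of area $O(1/\epsilon)$. Hence $C=O(\epsilon)$. Since $\nabla\cdot(D\nabla\ln r)=(\beta-1)\cos(2\vartheta)/r^2$ away from the origin,
\begin{align*}
G=-(\beta-1)\int\psi^2\,\frac{\cos2\vartheta}{r^2}=\pi(\beta-1)\int\zeta^2 .
\end{align*}
Thus $C/G\to0$ as $\epsilon\to0$. The construction for the radial flow in Appendix~\ref{app:opt} applies with the tensor of state $(O,s)$ proportional to $ODO^{-1}$. It gives steady swimmers with arbitrarily small $\sigma$.

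\end{document}
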